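# Blind Source Separation with Two Equal Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Blind Source Separation (BSS) that diagonalize a nonlinear correlation matrix $E[f(y)g^T(y)]$ use two different functions. For $f=g$ the matrix is symmetric, and the batch algorithm has a whole manifold of equilibria. This paper shows that the on-line algorithm can separate nevertheless, because its own sampling noise drives it along that manifold.

For symmetric, temporally independent sources, and under a boundedness assumption, we compute this drift and obtain stability conditions that are necessary and sufficient apart from the case of equality. They hold, for instance, for $f=g=y^3$ and any number of binary or uniform sources. When they hold and the step sizes decay as $n^{-\gamma}$ with $0<\gamma\le 1/2$, the algorithm started near a separating matrix converges to it with probability tending to one as the initial step size decreases. For $1/2<\gamma<1$ it stalls near the batch limit.

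Part of the drift is quadratic in the kurtoses. Isolating that part gives a rule that is locally stable for mixtures of sub-Gaussian and super-Gaussian sources, given only an upper bound on their amplitudes and a lower bound on the moduli of their kurtoses.

## 1 Introduction

The aim of BSS is to recover $N\ge2$ independent sources $s(n)$ from the mixtures $x(n)=Hs(n)$, where $H$ is an unknown invertible matrix. A separating system produces the outputs

$$y(n)=Wx(n)=Gs(n),\qquad G=WH,$$

and it succeeds when $G$ is a scaled permutation.

Following Jutten and Hérault [1], many algorithms try to solve $R_{fg}=E[f(y)g^T(y)]=I$, where $f$ and $g$ act componentwise. Cruces, Cichocki and Castedo [2] derived a large family of them from the iterative inversion recursion (see also [3])

$$W^{(n+1)}=W^{(n)}-\mu\,(R_{fg}-I)\,W^{(n)}.\tag{1}$$

In the on-line version, $R_{fg}$ is replaced by its value at one sample. With $f_i=f(s_i)$ and $g_i=g(s_i)$, their critical stability condition is

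$$E[f_i']E[f_j']E[s_ig_i]E[s_jg_j]>E[g_i']E[g_j']E[s_if_i]E[s_jf_j],\qquad i\ne j.\tag{2}$$

They observe that interchanging $f$ and $g$ reverses this inequality. That remedy says nothing about the pairs which the interchange leaves fixed. *Must the two nonlinearities be different?*

Counting equations suggests that they must, since $R_{ff}=I$ imposes only $N(N+1)/2$ conditions on $N^2$ unknowns. The main contribution of this paper is to show that the count is misleading for the on-line algorithm. The rule

$$W^{(n+1)}=W^{(n)}-\mu_n\left(f(y)f^T(y)-I\right)W^{(n)}$$

can separate sources, although every one of its relative updates is symmetric. It does so through an effect of order $\mu_n^2$, and the usual requirement $\sum\mu_n^2<\infty$ suppresses that effect. As far as we know, this has not been noticed before.

The known stability conditions [2, 4, 5] concern the mean update, so they cannot detect the effect. Studies of finite step sizes in on-line separation have found noise to be an obstacle [6]. The closest mathematical work is Katzenberger's theory of processes forced onto a manifold [7] and its application to stochastic gradient descent [8, 9]. We discuss it in Section 4.

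The effect also bears on a known limitation. No single nonlinearity makes the standard algorithms stable for all sources [10], and the usual remedies estimate source statistics alongside $W$ [5, 11]. We obtain an on-line rule of the form (1), with no state other than $W$, that is locally stable for bounded sources with kurtoses of both signs.

Section 2 describes the equilibria when $f=g$, and Section 3 gives the motion of the on-line algorithm along them. Section 4 relates this motion to existing algorithms. Section 5 contains the stability conditions and their consequences, including convergence from almost every initial matrix for a restricted class of sources and a sufficiently weak nonlinearity. Section 6 concludes, and the longer proofs are in the appendices.

## 2 Equal Nonlinearities and the Manifold of Equilibria

We will use an auxiliary function $u$, which is zero in the case of equal nonlinearities. The following is assumed throughout.

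**Assumption A.** The vectors $s(n)$ are independent and identically distributed, and their components are independent and symmetric. The functions $f$ and $u$ are odd and $C^\infty$. Either the sources are bounded, or they have moments of all orders and $f$, $u$ and all their derivatives are bounded.

Multiplying the recursions by $H$ lets us work with $G$. Put

$$M(y)=f(y)f^T(y)-I,\qquad R(G)=E[f(Gs)f^T(Gs)].$$

For $f=g$, the differential equation associated with (1) is

$$\dot G=-(R(G)-I)\,G.\tag{3}$$

Let $J_X$ be the linear operator on symmetric matrices given by $J_XS=\frac{d}{dt}R((I+tS)X)|_{t=0}$. With $y=Xs$,

$$(J_XS)_{kl}=\sum_m\Big(S_{km}E[f'(y_k)y_mf(y_l)]+S_{lm}E[f'(y_l)y_mf(y_k)]\Big).\tag{4}$$

Let $\mathcal E$ be the set of invertible $X$ such that $R(X)=I$ and all eigenvalues of $J_X$ have positive real part. By the implicit function theorem, $\mathcal E$ is a manifold of dimension $N(N-1)/2$. Its tangent space at $X$ is complementary to $\{SX:S=S^T\}$, which has two consequences.

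* For each skew-symmetric $\Omega$, exactly one tangent vector has the form $(\Omega+S)X$ with $S$ symmetric. We call it $P_X\Omega$.
* Near any compact part of $\mathcal E$ there are smooth coordinates $G=(I+S)X$, with $X\in\mathcal E$ and $S$ small and symmetric.

In these coordinates, with $|\cdot|$ the Frobenius norm, (3) reads

$$\dot S=-J_XS+O(|S|^2),\qquad \dot X=O(|S|^2).\tag{5}$$

A solution that starts near $\mathcal E$ therefore converges exponentially to a nearby point of $\mathcal E$, whether or not that point separates the sources.

## 3 On-line Iterative Inversion Algorithms

We study the on-line algorithm

$$W^{(n+1)}=W^{(n)}-\mu_n\Big((f+\mu_nu)(y)\,(f-\mu_nu)^T(y)-I\Big)W^{(n)},\qquad y=W^{(n)}x(n),\tag{6}$$

with the step sizes

$$\mu_n=(n+\mu^{-1/\gamma})^{-\gamma},\qquad 0<\gamma<1.\tag{7}$$

Thus $\mu_0=\mu$. We let $\gamma=0$ stand for the constant step size $\mu_n=\mu$. The *slow time* is $\tau_n=\sum_{k<n}\mu_k^2$, and it is unbounded exactly when $\gamma\le1/2$.

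Write $A\wedge B=AB-BA$ and $U(y)=u(y)f^T(y)-f(y)u^T(y)$. For $X\in\mathcal E$, define a quadratic map from symmetric to skew-symmetric matrices by

$$\Theta_X(S)=\frac12\int_0^\infty (e^{-tJ_X}S)\wedge(J_Xe^{-tJ_X}S)\,dt.\tag{8}$$

This map has a simple meaning. Each sample displaces $G$ by a symmetric factor, and the mean update then removes the displacement. Unless $S$ is an eigenvector of $J_X$, the return path differs from the outgoing one. Since symmetric matrices do not commute, the loop leaves behind a rotation, which is $\Theta_X(S)$ to second order. Averaging over the samples leads to the *slow equation* on $\mathcal E$,

$$\frac{dX}{d\tau}=V(X)=P_X\Gamma(X),\qquad \Gamma(X)=E\big[\Theta_X(M(Xs))\big]-E\big[U(Xs)\big].\tag{9}$$

**Theorem 1.** *Suppose that the solution of (3) starting at $G^{(0)}$ converges to $X_0\in\mathcal E$, and let $X(\tau)$ be the solution of (9) starting at $X_0$. For fixed $G^{(0)}$ and $\gamma$, the algorithm (6) behaves as follows when $\mu\to0$.*

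*(a) Let $0\le\gamma\le1/2$ and $0<\underline\tau<\bar\tau$, and suppose that $X(\tau)$ exists on $[0,\bar\tau]$. Then $\max_{\underline\tau\le\tau_n\le\bar\tau}|G^{(n)}-X(\tau_n)|\to0$ in probability.*

*(b) Let $0<\gamma\le1/2$. Suppose that $X(\tau)$ converges to an equilibrium $X_*\in\mathcal E$ at which all eigenvalues of the linearization of (9) have negative real part. Then $\Pr(G^{(n)}\to X_*)\to1$.*

*(c) Let $1/2<\gamma<1$. Then $G^{(n)}$ converges with probability tending to one, and its limit tends to $X_0$ in probability.*

The proof is in Appendix A.

### 3.1 Practical Considerations

The proof uses only that the recursion has the form

$$G^{(n+1)}=\big(I-\mu_nM-\mu_n^2U+\mu_n^2B+O(\mu_n^3)\big)G^{(n)},\tag{10}$$

where $B$ is symmetric, and where $B$ and the remainder are bounded uniformly for $G^{(n)}$ in compact sets. Hence our results also hold for two variants in [2]: the normalized step size, for which $B=|f(y)|^2M$, and the first iterative inversion algorithm, which updates $W^{-1}$ and has $B=M^2$.

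Averaging the update over blocks of $L$ fresh samples divides the first term of $\Gamma$ by $L$. This is why the effect disappears in the batch limit.

With a constant step size, moving a fixed distance along $\mathcal E$ takes on the order of $\mu^{-2}$ samples, compared with $\mu^{-1}$ for the usual algorithms. We make no claim of statistical efficiency.

## 4 Relation with Existing Algorithms

In this section the sources have unit variance and kurtoses $\kappa_k=E[s_k^4]-3$.

**Decorrelation algorithm.** For $f(y)=y$ and $u=0$, the manifold $\mathcal E$ is the orthogonal group and $J_XS=2S$. Hence $\Gamma=0$, and there is no drift.

**EASI algorithm.** Let the sources be bounded. Put $h(y)=y^3-3y$ and

$$f=y+\epsilon h,\qquad u=\tfrac{\epsilon}{8}\,(\zeta-N-14)\,h,\tag{11}$$

where $\zeta$ is a constant. Equal nonlinearities correspond to $\zeta=N+14$. For small $\epsilon$, the part of $\mathcal E$ near the orthogonal group consists of the matrices $(I+S(Q,\epsilon))Q$, with $Q=(q_{ik})$ orthogonal and $S=O(\epsilon)$ symmetric.

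**Proposition 1.** *In the variable $Q$, the slow equation is $dQ/d\tau=Q\,\Xi$, where*

$$\Xi_{kl}=\frac\epsilon8\big(\alpha_{kl}T_{lk}-\alpha_{lk}T_{kl}\big)+O(\epsilon^2),\qquad \alpha_{kl}=\kappa_k(\zeta+3\kappa_k+\kappa_l),\qquad T_{kl}=\sum_iq_{ik}q_{il}^3.\tag{12}$$

*The remainder is $O(\epsilon^2)$ in the $C^1$ norm, uniformly over sources with a given amplitude bound.*

The proof is in Appendix C. The terms of (12) that are linear in the kurtoses form a multiple of $Q^TE[y\,h^T(y)-h(y)\,y^T]Q$. This is the rotation term of the EASI algorithm [4]. The symmetric rule thus generates that term from its own noise, with a gain that grows with $N$. The terms that are quadratic in the kurtoses have no counterpart in EASI.

**Stochastic gradient descent.** Noise-induced motion along a manifold of minima is studied in [8, 9]. For a constant step size, Theorem 1(a) is a limit theorem of the kind given in [7, 9], in a case where the limiting diffusion has no random part. What we add is the form (8) of the drift, the infinite-horizon statements, and the consequences for separation. The rotation produced by a closed loop is an instance of a geometric phase, in the sense surveyed in [12].

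## 5 Stability Analysis

We use the notation

$$a_i=E[f_i'],\qquad b_i=E[s_if_i],\qquad e_i=E[(ff')'(s_i)],$$

$$\lambda_{ii}=2E[s_if_if_i'],\qquad\lambda_{ij}=a_ib_j+a_jb_i\quad(i\ne j).$$

For an odd function $\phi$, put

$$\chi_i(\phi)=a_iE[s_i\phi(s_i)]-b_iE[\phi'(s_i)].\tag{13}$$

This vanishes if $\phi=f$ or if $s_i$ is Gaussian. We write $\chi_i$ for its value at $\phi(s)=s$. For $i\neq j$, let

$$\beta_{ij}=\frac{a_jb_j\big[(\lambda_{ij}-\lambda_{ii})\chi_i(f^3)+(E[f_i^4]-1)\chi_i(sf')\big]+2b_ie_i\chi_j-2b_j\chi_i(ff')}{\lambda_{ij}+\lambda_{ii}},\tag{14}$$

$$\Delta_{ij}=\beta_{ij}+\beta_{ji}+(a_jb_j\chi_i+a_ib_i\chi_j)\sum_{k\ne i,j}\frac{a_k}{\lambda_{ik}+\lambda_{jk}}-2\big[a_jb_j\chi_i(u)+a_ib_i\chi_j(u)\big].\tag{15}$$

**Theorem 2.** *Assume that*

1. *the sources are scaled so that $E[f_i^2]=1$;*
2. *$a_i$, $b_i$ and $\lambda_{ii}$ are positive;*
3. *the step sizes are (7), with $0<\gamma\le1/2$.*

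*Then $G=I$ belongs to $\mathcal E$ and is an equilibrium of (9), with eigenvalues $-\Delta_{ij}/\lambda_{ij}$ for $i<j$.*

*If $\Delta_{ij}>0$ for all $i\ne j$, the separating solution is **stable**: for every $G^{(0)}$ in a neighborhood of $I$, $\Pr(G^{(n)}\to I)\to1$ as $\mu\to0$.*

*If some $\Delta_{ij}<0$, it is **unstable**: there is a neighborhood of $I$ which the algorithm leaves, with probability tending to one, from suitable initial points arbitrarily close to $I$.*

The proof is in Appendix B. The other separating solutions follow by permuting the outputs and changing their signs.

Our first corollary answers the question of the introduction for every $N$. Its hypothesis is the ultra sub-Gaussianity of [13].

**Corollary 1.** *Let $f(y)=y^m$ with $m\ge3$ odd, and let $u=0$. Suppose that every source is bounded, has negative kurtosis, and has ratios*

$$\omega_i(k)=\frac{E[s_i^{k+1}]}{k\,E[s_i^{k-1}]},\qquad k=1,3,5,\dots,$$

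*that do not increase with $k$. Then the separating solution is stable.*

**Proof:** We have $\chi_i(s^k)=a_i\,kE[s_i^{k-1}]\,(\omega_i(k)-\omega_i(m))$. Negative kurtosis means $\omega_i(1)>\omega_i(3)$. Hence

$$\chi_i>0,\qquad\chi_i(sf')=0,\qquad\chi_i(ff')\le0,\qquad\chi_i(f^3)\le0.$$

Since $E[s_i^{2m}]=1$, Jensen's inequality gives $a_i\le m$ and $b_i\le1$, so $\lambda_{ij}\le2m=\lambda_{ii}$. Also $e_i>0$. Every term of (14) is therefore nonnegative, and the term in $\chi_j$ is positive. Thus $\Delta_{ij}>0$. □

Binary, arcsine and uniform sources qualify, because their ratios are proportional to $1/k$, $1/(k+1)$ and $1/(k+2)$, respectively. For binary sources and $m=3$, every eigenvalue equals $-(N+2)/2$.

With many sources, the familiar condition $E[f_i']E[s_i^2]>E[s_if_i]$ of [4], which is $\chi_i>0$, reappears.

**Corollary 2.** *Let $u=0$, and let the source distributions belong to a fixed finite family satisfying assumptions 1 and 2 of Theorem 2. For all large $N$, the separating solution is stable if every $\chi_i>0$, and unstable if two sources have $\chi_i<0$.*

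**Proof:** The $\beta_{ij}$ are bounded independently of $N$, while the sum in (15) is at least a positive constant times $N-2$. □

An example is $f=2\tanh y$ with Laplacian sources. Such a source is conditionally Gaussian given a random variance $v$. Gaussian integration by parts gives $\chi_i=-\operatorname{Cov}(v,E[f_i'\mid v])$, which is positive because $E[f_i'\mid v]$ decreases with $v$.

Next we cancel the EASI term in (12) and keep the quadratic terms. The sources have unit variance in the next two corollaries, and $0<\gamma\le1/2$.

**Corollary 3.** *Given $N$, $s_{\max}$ and $\kappa_0>0$, there is $\epsilon_0>0$ with the following property. Use (11) with $\zeta=0$ and $-\epsilon_0<\epsilon<0$. Then the separating solution is stable for all sources bounded by $s_{\max}$ of which at most one has $|\kappa_i|<\kappa_0$, whatever the signs of the kurtoses.*

**Proof:** The point $Q=I$ corresponds to a diagonal matrix, which fixes the scaling in Theorem 2. There $a_i$, $b_i$ and $\lambda_{ii}/2$ are $1+O(\epsilon)$.

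Near $Q=I$ we have $T_{lk}=q_{kl}$ and $q_{lk}=-q_{kl}$ to first order. By (12), the eigenvalues of the slow equation are therefore $\frac\epsilon8(\alpha_{kl}+\alpha_{lk})+O(\epsilon^2)$. For $\zeta=0$,

$$\alpha_{kl}+\alpha_{lk}=2\kappa_k^2+2\kappa_l^2+(\kappa_k+\kappa_l)^2\ge2\kappa_0^2.$$

So all eigenvalues are negative when $\epsilon$ is negative and small. □

The batch algorithm cannot do this with cubic functions. If $f=p_1y+p_3y^3$ and $g=r_1y+r_3y^3$, then

$$E[f_i']E[s_ig_i]-E[g_i']E[s_if_i]=(p_1r_3-p_3r_1)\big(E[s_i^4]-3E[s_i^2]^2\big).$$

Suppose that the expectations in (2) are positive and that the mixture contains two sub-Gaussian and two super-Gaussian sources. Then (2) fails for one of those two pairs, in either order of $f$ and $g$. For such mixtures, the rule of Corollary 3 converges to a point that violates the stability condition of its own mean update.

Finally, in some cases the initial matrix need not be close to a solution.

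**Corollary 4.** *Use (11) with bounded sources whose kurtoses take at most two values. Suppose that the $\alpha_{kl}$, $k\ne l$, are nonzero and have a common sign, and give $\epsilon$ the opposite sign. For almost every $W^{(0)}$ there is $\epsilon_0>0$, depending on $G^{(0)}$ and the sources, such that for $0<|\epsilon|<\epsilon_0$ the algorithm converges to a separating matrix with probability tending to one as $\mu\to0$.*

For equal nonlinearities the sign condition says that the kurtoses have a common sign, since $\kappa_k\ge-2$. For $\zeta=0$ it also admits two kurtoses of opposite signs whose moduli differ by a factor of less than three.

**Proof:** We can write $|\alpha_{kl}|=m_{kl}\phi_k$ with $\phi_k>0$ and $m_{kl}=m_{lk}>0$. If there is one kurtosis value, take $\phi_k=1$. If there are two, take $\phi_k=|\alpha_{kl}|$ for any $l$ with $\kappa_l\neq\kappa_k$.

The function $\Phi(Q)=\frac14\sum_{i,k}\phi_kq_{ik}^4$ has differential

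$$d\Phi(Q\Xi)=-\sum_{k<l}(\phi_kT_{lk}-\phi_lT_{kl})\,\Xi_{kl}.$$

After rescaling time by $|\epsilon|/8$, the leading term of (12) is thus the gradient of $\Phi$ for the metric $\sum_{k<l}\Xi_{kl}^2/m_{kl}$.

By Łojasiewicz's theorem [14], every trajectory of this analytic gradient flow converges. By Lemma 1 in Appendix C, the critical points other than the signed permutations have an expanding direction. The points that a diffeomorphism drives to fixed points with an eigenvalue of modulus greater than one form a null set [15]. Applying this to the time-one map, almost every trajectory converges to a signed permutation. These limits are exponentially stable, by the eigenvalue calculation in Corollary 3.

For $\epsilon=0$, the solution of (3) converges to the orthogonal polar factor $Q_0$ of $G^{(0)}$. The polar map is a submersion, so for almost every $W^{(0)}$ the matrix $Q_0$ lies in the basin of a signed permutation.

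Now let $\epsilon$ be small. Continuous dependence over a finite time, followed by (5), shows that (3) converges to a point of $\mathcal E$ that tends to $Q_0$ as $\epsilon\to0$. The rescaled slow field is $C^1$-close to the gradient field. Its trajectory therefore converges to the unique equilibrium near that signed permutation, which is exponentially stable. By Theorem 2, this equilibrium is a separating matrix. Theorem 1(b) completes the proof. □

## 6 Conclusions

The two nonlinearities of the on-line iterative inversion algorithm need not be different. When they are equal, the sampling noise supplies the missing $N(N-1)/2$ equations, provided that the squared step sizes are not summable. The conditions $\Delta_{ij}>0$ then take the place of (2). The same mechanism gives local stability for mixtures of sub-Gaussian and super-Gaussian sources without any estimate of their kurtoses.

All the results are limits of small step size at fixed $N$. We have not settled the case $\Delta_{ij}=0$, nor global convergence for a fixed nonlinearity or for three or more kurtosis values.

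## A Proof of Theorem 1

We use a perturbed test function [16], followed by a comparison with the differential equation over successive windows, as in [17].

Fix a compact set $\mathcal K\subset\mathcal E$. Choose $\delta_0>0$ so small that the tube

$$\mathcal T=\{(I+S)X:\ X\in\mathcal K,\ |S|\le\delta_0\}$$

lies inside the domain of the coordinates $X=\pi(G)$, $S=\sigma(G)$. By Assumption A, the matrices $M$, $U$ and $B$ are bounded on $\mathcal T$, and the expectations in (9) are smooth. The constants $C,c>0$ below do not depend on $\mu$, $n$, $\delta$ or $\eta$.

**One iteration.** Let $G=(I+S)X\in\mathcal T$. In this step and the next inequality, primes denote the following iterate, $\mu$ stands for $\mu_n$, and expectations are conditional on $G$. Put $J=J_X$ and $r=(|S|^2+\mu)^{1/2}$.

We have $E[M]=JS+O(|S|^2)$. On symmetric matrices, the map $A\mapsto D\sigma_G[AG]$ is the identity up to $O(|S|)$. Hence (10) gives

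$$S'-S=-\mu M+O(\mu r),\qquad E[S'-S]=-\mu JS+O(\mu r^2).\tag{16}$$

Write $G'=(I+\tilde S+\Omega)X$, with $\tilde S$ symmetric and $\Omega$ skew-symmetric. Then $\tilde S=S+O(\mu)$ and

$$\Omega=\tfrac\mu2\,S\wedge M-\mu^2U+O(\mu^2r).$$

In particular, $\Omega=O(\mu r)$ and $E[\Omega]=O(\mu r^2)$. Since $\pi((I+\tilde S)X)=X$, Taylor's formula gives

$$X'-X=D\pi_G[\Omega X]+O(\mu r^3).$$

Moreover $D\pi_G=D\pi_X+O(|S|)$, and $D\pi_X[\Omega X]=P_X\Omega$. Therefore

$$X'-X=O(\mu r),\qquad E[X'-X]=P_X\Big(\tfrac\mu2\,S\wedge JS-\mu^2E[U(Xs)]\Big)+O(\mu r^3).\tag{17}$$

Differentiating (8) along $e^{-tJ}S$ gives $D\Theta_X(S)[JS]=\frac12S\wedge JS$. As $\Theta_X$ is quadratic, (16) yields

$$E[\Theta_X(S')-\Theta_X(S)]=-\tfrac\mu2\,S\wedge JS+\mu^2E[\Theta_X(M(Xs))]+O(\mu r^3).$$

Define $Y=X+P_X\Theta_X(S)$. Replacing $X$ by $X'$ in $P_X\Theta_X(S')$ costs $O(\mu r^3)$. The terms in $S\wedge JS$ cancel, and we obtain

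$$Y'-Y=\mu^2V(X)+\xi+O(\mu r^3),\qquad E[\xi]=0,\qquad|\xi|\le C\mu r.\tag{18}$$

**Distance to the manifold.** Let $L=\int_0^\infty|e^{-tJ_X}S|^2dt$, which is comparable with $|S|^2$. By (16) and (17),

$$|L'-L|\le C\mu r,\qquad E[L'-L]=-\mu|S|^2+O(\mu^2+\mu r^3).$$

For small $\delta_0$ and $\mu$, the last expression is at most $-c\mu L+C\mu^2$. For each integer $p\ge1$, Taylor's formula and Young's inequality then give

$$E[L'^p]\le(1-c\mu)L^p+C\mu^{p+1},\tag{19}$$

with constants that may depend on $p$.

We return to the notation $\mu=\mu_0$. Start at an index $m$ with $G^{(m)}\in\mathcal T$ and $|S_m|\le\delta\le1$. Let $\nu$ be the first exit time from $\mathcal T$, and put $t_n=\sum_{m\le k<n}\mu_k$. The coordinates are still defined at time $\nu$, because each step is $O(\mu)$.

By (7), $\mu_n-\mu_{n+1}=o(\mu_n^2)$ uniformly in $n$ as $\mu\to0$. Induction in (19) therefore gives, for every $p$,

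$$E\big[r_n^{2p}\,1_{n\le\nu}\big]\le C\big(\delta^{2p}e^{-ct_n}+\mu_n^p\big).\tag{20}$$

**Accumulated error.** A *window* is an interval of indices $[k,l]$, with $m\le k\le l\le\infty$, whose slow length $\tau_l-\tau_k$ is at most a fixed constant. Its error is

$$\mathsf e=\sup_{k\le n\le\min(l,\nu)}\Big(|S_n|+\Big|Y_n-Y_k-\sum_{k\le i<n}\mu_i^2V(X_i)\Big|\Big),$$

with $\mathsf e=0$ if $\nu<k$. We claim that for $p\ge2$ and $\eta>0$,

$$\Pr(\mathsf e>\eta)\le C\eta^{-2p}\big(\delta^{2p}e^{-ct_k}+\mu_k^{p-1}\big).\tag{21}$$

There are three contributions.

* By (19), $L_{\min(n,\nu)}^p+C\sum_{n\le i<l}\mu_i^{p+1}$ is a nonnegative supermartingale, and the sum is at most $C\mu_k^{p-1}$. The maximal inequality and (20) give (21) for $\sup|S_n|$.
* By (20) and Minkowski's inequality, the remainders in (18) have a total $L^{2p}$ norm of at most $C\sum\mu_n(\delta^3e^{-ct_n}+\mu_n^{3/2})\le C(\delta^3e^{-ct_k}+\mu_k^{1/2})$.
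* By Burkholder's inequality, the squared $L^{2p}$ norm of the maximum of the stopped martingale $\sum\xi_n$ is at most $C\sum\mu_n^2(\delta^2e^{-ct_n}+\mu_n)\le C\mu_k$.

Markov's inequality applied to the last two proves (21).

Note that $|Y_n-X_n|\le C|S_n|^2$ and that $V$ is Lipschitz on compact sets. Consider a solution of (9) that stays in the interior of $\mathcal K$ over the window and starts at distance $d$ from $X_k$. By Gronwall's lemma, $G^{(n)}$ remains within

$$C(d+\mathsf e+\mu_k^2)\tag{22}$$

of that solution up to time $\min(l,\nu)$. If this quantity is small enough, no exit from $\mathcal T$ can occur in the window.

**Conclusion.** On bounded intervals of the time $\sum\mu_k$, the iterates converge uniformly in probability to the solution of (3). This follows from Doob's inequality and Gronwall's lemma. Given $\delta>0$, there is thus a deterministic index $m$, with $\tau_m\to0$, such that $|S_m|\le\delta$ and $|X_m-X_0|\le\delta$ with probability tending to one. We condition on this event. In each case we choose $\mathcal K$ first, then $\eta$, then $\delta\ll\eta$, and finally let $\mu\to0$.

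For (a), let $\mathcal K$ be a compact neighborhood of $X([0,\bar\tau])$, and apply (21) and (22) to a single window.

For (c), the total slow time tends to zero, so $[m,\infty]$ is a window. By (21) and (22), with probability as close to one as we wish, $\nu=\infty$ and all later iterates are within $C\eta$ of $X_0$. Applying (21) to $[k,\infty]$ with $k\to\infty$ shows that, almost surely on $\{\nu=\infty\}$, $S_n\to0$ and $Y_n$ is a Cauchy sequence.

For (b), choose $\rho>0$ and $\bar\tau\ge1$ with two properties:

* over any time $\tau\ge\bar\tau$, the slow flow at least halves the distance to $X_*$ of points within distance $\rho$ of $X_*$;
* $|X(\tau)-X_*|\le\rho/2$ for $\tau\ge\bar\tau$.

Let $\mathcal K$ be a compact neighborhood of all these trajectories. Take consecutive windows $[k_j,k_{j+1}]$, with $k_0=m$, of slow length between $\bar\tau$ and $\bar\tau+1$. Call their errors $\mathsf e_j$.

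For $j\ge1$ we have $t_{k_j}\ge j/\mu$ and $k_j\ge j/\mu^2$, so $\mu_{k_j}\le(\mu^2/j)^\gamma$. Choose $p$ with $(p-1)\gamma>1$. Summing (21) gives

$$\Pr\big(\sup_j\mathsf e_j>\eta\big)\le C(\delta/\eta)^{2p}+o(1),$$

and the Borel–Cantelli lemma gives $\mathsf e_j\to0$ almost surely.

Put $d_j=|X_{k_j}-X_*|$. On the event $\sup_j\mathsf e_j\le\eta$, the bound (22) shows inductively that $\nu=\infty$, that $d_j\le\rho$ for $j\ge1$, and that

$$d_{j+1}\le d_j/2+C(\mathsf e_j+\mu_{k_j}^2).$$

Hence $d_j\to0$, and (22) gives $G^{(n)}\to X_*$. □

## B Proof of Theorem 2

We have $R(I)=I$. For any matrix $Z$, the derivative $DR(I)[Z]$ has off-diagonal entries $a_kb_lZ_{kl}+a_lb_kZ_{lk}$ and diagonal entries $\lambda_{kk}Z_{kk}$. So $J_I$ multiplies the entry $(k,l)$ by $\lambda_{kl}>0$, and $I\in\mathcal E$.

The tangent space is spanned by the matrices $Z^{ij}$, $i<j$, whose only nonzero entries are $a_jb_i$ at $(i,j)$ and $-a_ib_j$ at $(j,i)$.

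For every diagonal sign matrix $D$, the symmetry of the sources gives $\Gamma(DXD)=D\Gamma(X)D$. Hence $\Gamma(I)=0$. Different $Z^{ij}$ transform by different characters $D_{ii}D_{jj}$, so each is an eigenvector of the linearization. It remains to compute $\Gamma_{ij}$ at $X=I+\theta Z^{ij}$ to first order in $\theta$.

For odd $\phi$ and $\psi$, Taylor expansion and (13) give

$$E[\phi(y_i)\psi(y_j)]=\theta\Big(b_iE[\phi'(s_i)]\,\chi_j(\psi)-b_jE[\psi'(s_j)]\,\chi_i(\phi)\Big)+O(\theta^2).\tag{23}$$

Index the entries of symmetric matrices by unordered pairs $\mathsf p,\mathsf q$, and regard $J$ as a matrix in these coordinates. Put

$$\Sigma_{\mathsf{pq}}=E[M_{\mathsf p}M_{\mathsf q}],\qquad \mathsf C=\int_0^\infty e^{-tJ}\,\Sigma\, e^{-tJ^T}dt,$$

so that $J\mathsf C+\mathsf CJ^T=\Sigma$. By (8),

$$E[\Theta_X(M)]_{ij}=\tfrac12\sum_kA_k,\qquad A_k=(\mathsf CJ^T-J\mathsf C)_{\mathsf{pq}}\quad\text{with }\mathsf p=\{i,k\},\ \mathsf q=\{j,k\}.$$

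At $\theta=0$, the matrices $J$, $\Sigma$ and $\mathsf C$ are diagonal, with $\mathsf C_{\mathsf{pp}}=\Sigma_{\mathsf{pp}}/(2\lambda_{\mathsf p})$. Here $\Sigma_{\mathsf{pp}}$ equals $E[f_k^4]-1$ if $\mathsf p=\{k,k\}$, and $1$ otherwise. From now on we omit terms $O(\theta^2)$. Then

$$(J\mathsf C)_{\mathsf{pq}}=\lambda_{\mathsf p}\mathsf C_{\mathsf{pq}}+J_{\mathsf{pq}}\mathsf C_{\mathsf{qq}},\qquad(\mathsf CJ^T)_{\mathsf{pq}}=\lambda_{\mathsf q}\mathsf C_{\mathsf{pq}}+J_{\mathsf{qp}}\mathsf C_{\mathsf{pp}}.$$

Their sum is $\Sigma_{\mathsf{pq}}$. Eliminating $\mathsf C_{\mathsf{pq}}$ gives

$$A_k=\frac{(\lambda_{\mathsf q}-\lambda_{\mathsf p})\Sigma_{\mathsf{pq}}+J_{\mathsf{qp}}\Sigma_{\mathsf{pp}}-J_{\mathsf{pq}}\Sigma_{\mathsf{qq}}}{\lambda_{\mathsf p}+\lambda_{\mathsf q}}.$$

We evaluate the entries with (4) and (23).

For $k\ne i,j$ we have $\Sigma_{\mathsf{pq}}=0$ and

$$J_{\mathsf{pq}}=a_kE[f(y_i)y_j]=\theta a_ka_ib_i\chi_j,\qquad J_{\mathsf{qp}}=a_kE[y_if(y_j)]=-\theta a_ka_jb_j\chi_i.$$

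For $k=i$ we have

$$\Sigma_{\mathsf{pq}}=E[f(y_i)^3f(y_j)]=-\theta a_jb_j\chi_i(f^3),$$

$$J_{\mathsf{qp}}=E[y_if'(y_i)f(y_j)]=-\theta a_jb_j\chi_i(sf'),$$

$$J_{\mathsf{pq}}=2E[(ff')(y_i)\,y_j]=2\theta\big(b_ie_i\chi_j-b_j\chi_i(ff')\big).$$

Thus $A_i=-\theta\beta_{ij}$. Exchanging $i$ and $j$ changes the signs of both $\theta$ and $\Gamma_{ij}$, so $A_j=-\theta\beta_{ji}$. Finally,

$$E[U_{ij}]=-\theta\big(a_jb_j\chi_i(u)+a_ib_i\chi_j(u)\big).$$

Adding these terms gives $\Gamma_{ij}=-\theta\Delta_{ij}/2$. The skew-symmetric part of $Z^{ij}$ has $(i,j)$ entry $\lambda_{ij}/2$, so the eigenvalue is $-\Delta_{ij}/\lambda_{ij}$.

If all $\Delta_{ij}>0$, stability follows from (5) and Theorem 1(b). If some $\Delta_{ij}<0$, solutions of (9) starting arbitrarily near $I$ leave a fixed neighborhood of $I$ in finite time, and Theorem 1(a) applies. □

## C The Weak Cubic Nonlinearity

**Proof of Proposition 1.** All quantities depend smoothly on $Q$, $\epsilon$ and finitely many source moments, and $\Gamma=0$ at $\epsilon=0$. It therefore suffices to find the coefficient of $\epsilon$.

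Let $q_k$ be the $k$th column of $Q$, and put

$$\Pi_k=q_kq_k^T,\qquad D_k=\operatorname{diag}(q_{1k}^2,\dots,q_{Nk}^2).$$

For $y=Qs$, expansion in cumulants gives

$$K:=E[h(y)y^T]=\sum_k\kappa_kD_k\Pi_k,$$

$$F(S):=E\big[\operatorname{diag}(h'(y))\,Syy^T\big]=6\operatorname{diag}(S)+3\sum_k\kappa_kD_kS\Pi_k,$$

where $\operatorname{diag}(S)$ is the diagonal part of $S$.

On $\mathcal E$, the output covariance is $I-\epsilon(K+K^T)+O(\epsilon^2)$. Substituting in (4), we find $JS=2S+\epsilon J_1S+O(\epsilon^2)$, with

$$J_1S=F(S)+F(S)^T-SK-K^TS.$$

Hence $\Theta(S)=\frac\epsilon8\,S\wedge J_1S+O(\epsilon^2)$.

Let $(S_a)$ be an orthonormal basis of the symmetric matrices. For $M=yy^T-I$, the variance of $\operatorname{tr}(SM)$ is $2|S|^2+\sum_k\kappa_k(\operatorname{tr}S\Pi_k)^2$. Therefore

$$E[M\wedge J_1M]=2\sum_aS_a\wedge J_1S_a+\sum_k\kappa_k\,\Pi_k\wedge J_1\Pi_k.\tag{24}$$

For the first sum, use $\sum_aS_aAS_a=\frac12(A^T+(\operatorname{tr}A)I)$ and $\sum_aS_a\operatorname{diag}(S_a)=I$. These show that $\sum_aS_aJ_1S_a$ equals $-\frac{N+2}2K$ plus a symmetric matrix. So the first term of (24) is $-(N+2)(K-K^T)$.

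For the second sum, put $w_k=(J_1\Pi_k)q_k$. Then $\Pi_k\wedge J_1\Pi_k=q_kw_k^T-w_kq_k^T$, and for $l\ne k$,

$$q_l^Tw_k=(12+3\kappa_k)T_{lk}-\kappa_lT_{kl}.$$

Also $q_k^TKq_l=\kappa_lT_{kl}$. In the basis $(q_k)$, the $(k,l)$ entry of (24) is thus

$$\kappa_k(N+14+3\kappa_k+\kappa_l)T_{lk}-\kappa_l(N+14+3\kappa_l+\kappa_k)T_{kl}.$$

Finally, $E[U]=\frac\epsilon8(\zeta-N-14)(K-K^T)+O(\epsilon^2)$. Subtracting it replaces $N+14$ by $\zeta$, which gives (12). □

For equal weights, the next lemma is due to Boumal [18] and Jin [19]. We use the same rotation about a largest entry as [19].

**Lemma 1.** *Let $\phi_k>0$. At every critical point of $\sum_{i,k}\phi_kq_{ik}^4$ on the orthogonal group that is not a signed permutation, the Hessian has a positive direction.*

**Proof:** Among the entries with $0<|q_{ik}|<1$, choose one that maximizes $\phi_kq_{ik}^2$. After relabeling and a change of sign, it is $q_{11}=x\in(0,1)$. Write

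$$Q=\begin{pmatrix}x&\sqrt{1-x^2}\,v^T\\ \sqrt{1-x^2}\,w&Q_1-x\,wv^T\end{pmatrix},\qquad|v|=|w|=1.$$

Orthogonality gives $Q_1v=0$, $Q_1^Tw=0$ and $Q_1^TQ_1=I-vv^T$. So the matrix remains orthogonal when $x$ varies and $v$, $w$, $Q_1$ are held fixed.

Along this curve the function equals $\phi_1x^4+A(1-x^2)^2$ plus a convex function of $x$, where

$$A=\phi_1\sum_iw_i^4+\sum_{k>1}\phi_kv_k^4.$$

The choice of the entry gives $(1-x^2)A\le2\phi_1x^2$. The second derivative is therefore at least

$$12\phi_1x^2-4A(1-3x^2)\ge4\phi_1x^2>0.\qquad\square$$

## References

[1] C. Jutten and J. Hérault, "Blind separation of sources, part I," *Signal Processing* 24, 1–10, 1991.

[2] S. Cruces, A. Cichocki and L. Castedo, "An unified perspective of blind source separation adaptive algorithms." See also their "An iterative inversion approach to blind source separation," *IEEE Trans. Neural Networks* 11, 1423–1437, 2000.

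[3] A. Cichocki and R. Unbehauen, "Robust neural networks with on-line learning for blind identification and blind separation of sources," *IEEE Trans. Circuits and Systems I* 43, 894–906, 1996.

[4] J.-F. Cardoso and B. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing* 44, 3017–3030, 1996.

[5] S. Amari, T.-P. Chen and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks* 10, 1345–1351, 1997.

[6] G. Basalyga and M. Rattray, "Statistical dynamics of on-line independent component analysis," *J. Machine Learning Research* 4, 1393–1410, 2003.

[7] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Annals of Probability* 19, 1587–1628, 1991.

[8] G. Blanc, N. Gupta, G. Valiant and P. Valiant, "Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process," *Proc. COLT*, 2020.

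[9] Z. Li, T. Wang and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," arXiv:2110.06914.

[10] H. Mathis and S. C. Douglas, "On the existence of universal nonlinearities for blind source separation," *IEEE Trans. Signal Processing* 50, 1007–1016, 2002.

[11] T.-W. Lee, M. Girolami and T. J. Sejnowski, "Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources," *Neural Computation* 11, 417–441, 1999.

[12] N. A. Sinitsyn, "The stochastic pump effect and geometric phases in dissipative and stochastic systems," *J. Physics A* 42, 193001, 2009.

[13] P. Nayar and K. Oleszkiewicz, "Khinchine type inequalities with optimal constants via ultra log-concavity," *Positivity* 16, 359–371, 2012.

[14] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Bologna, 115–117, 1984.

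[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming* 176, 311–337, 2019.

[16] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[17] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1–68, 1999.

[18] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (OPTIM@EPFL blog), 2024.

[19] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.
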